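# Every Global Minimizer of Robust One-hidden-layer Neural Network Training Can Overfit

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex formulations of adversarial training aim at the global minimum of the robust loss with weight decay. We prove that this minimum can be the wrong target. We construct a distribution in $\mathbb R^d$ that a one-hidden-layer ReLU network of polylogarithmic norm classifies perfectly under $\ell_\infty$ attacks. It can be learned robustly from $\tilde O(d)$ samples. Yet for all sample sizes from order $d\log d$ to order $d^2/\log d$, with high probability, every global minimizer has robust test error at least $1/10$. This holds for every weight-decay coefficient and every width $m\ge d$. With small weight decay, the robust training error is zero and the robust test error is at least $1/2$. For networks of norm $B$ and inputs of norm $R$, the worst-case sample complexity of exact adversarial training is $\tilde\Theta((BR)^4)$, whereas the optimal sample complexity is $\Theta((BR)^2)$.

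## 1 Introduction

Adversarial training is the standard way to obtain neural networks that resist input perturbations (Madry et al., 2018). It is a non-convex minimax problem, and gradient methods come with no general guarantee of solving it. This has motivated convex formulations for one-hidden-layer networks, whose purpose is to approach the global optimum.

Without an adversary, there is a statistical reason to want that optimum. Weight decay controls a norm of the network, the norm controls generalization, and global minimizers attain the optimal worst-case sample complexity. We ask whether the same is true of adversarial training: would a perfect optimizer, with perfectly tuned weight decay, make good use of its data?

We show that it can need the square of the necessary number of samples. The failure occurs without label noise, and it affects all global minimizers at once.

### 1.1 Related work and overview

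Pilanci and Ergen (2020) gave an exact convex formulation of standard training. Bai, Gautam, Gai and Sojoudi (2021) derived a convex upper bound on adversarial training, and we study the problem that their program bounds. Kuelbs, Lall and Pilanci (2024) obtained an exact formulation for polynomial activations. These works concern the training objective.

Robust overfitting is well documented in practice (Rice et al., 2020). Schmidt et al. (2018) gave distributions on which robustness costs every learner more data. Bounds on the adversarial Rademacher complexity (Yin et al., 2019; Awasthi et al., 2020; Xiao et al., 2024, 2026) describe the worst network in a norm ball. Even a matching lower bound of that kind would leave open whether weight decay selects a good network. Montasser, Hanneke and Srebro (2019) showed that robust empirical risk minimization fails for specially constructed hypothesis classes. Improper learners avoid that failure (Montasser, 2026; Hanneke and Shaeiri, 2026). Negative results are also known in nonparametric regression (Peng and Yang, 2026; arXiv:2612.32116). To our knowledge, no earlier result separates all weight-decay minimizers from the optimal learner on robustly separable data.

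Our proof borrows from two areas. In stochastic convex optimization, Shalev-Shwartz et al. (2009) used a tie-breaking term to make the empirical minimizer bad. Feldman (2016) built bad minimizers from error-correcting codes, and Burla and Livni (2026) made all minimizers fail by linking a record of the sample to a codeword. Those constructions are free to design the loss. Here the loss, architecture, regularizer and threat model are fixed, and only the data can be chosen. From coding theory, we use nested expander codes (Sipser and Spielman, 1996; Kumar and Mon, 2024; Cohen and Yankovitz, 2024).

Section 3 states the main result. Section 4 shows, with known techniques, that its exponent is sharp and that averaging removes the failure. All proofs are in the appendix.

## 2 Background

### 2.1 Notations

A network of width $m$ and its norm are
$$f(x)=\sum_{j=1}^m\alpha_j(u_j^\top x)_+,\qquad \|f\|=\sum_{j=1}^m|\alpha_j|\,\|u_j\|,$$
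where $u_j\in\mathbb R^d$, $\alpha_j\in\mathbb R$ and $(\cdot)_+=\max\{0,\cdot\}$. Unmarked vector norms are Euclidean. We write $[k]=\{1,\dots,k\}$ and use $\operatorname{dist}$ for Hamming distance. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

### 2.2 Adversarial training

The *box* of an input $x$ is $x+[-\epsilon,\epsilon]^d$. For a label $y\in\{\pm1\}$, the robust hinge loss is
$$\ell(f;x,y)=\max_{\|\delta\|_\infty\le\epsilon}\big(1-yf(x+\delta)\big)_+.$$
The training problem of Bai et al. (2021, Section 5) is
$$\min_{(u_j,\alpha_j)_{j=1}^m}\ \frac1n\sum_{i=1}^n\ell(f;x_i,y_i)+\frac\beta2\sum_{j=1}^m\big(\|u_j\|^2+\alpha_j^2\big).\tag{1}$$
Its objective is at least
$$J(f)=\frac1n\sum_{i=1}^n\ell(f;x_i,y_i)+\beta\|f\|,$$
with equality after rescaling each neuron. Exact or approximate minimizers of (1) are therefore exact or approximate minimizers of $J$.

An example is an error if $yf\le0$ somewhere in its box. The *robust test error* $\operatorname{err}(f)$ is the probability of an error on a fresh example.

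### 2.3 Robustly separable distributions

A distribution is *$(B,R)$-separable* if, almost surely, the box of $x$ lies in the ball of radius $R$, and some fixed network of norm at most $B$ has zero robust hinge loss.

Every learner needs $\Omega((BR)^2)$ samples for small constant error in the worst case, as orthogonal inputs with random labels and $\epsilon=0$ show. Regularized empirical risk minimization attains this order when $\epsilon=0$ (Bach, 2017). It also attains it for linear classifiers when $\epsilon>0$ (Yin et al., 2019).

## 3 Overfitting of Global Minimizers

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $d\ge C$ and $\epsilon=1$, there is a distribution on $\mathbb R^d\times\{\pm1\}$ that is $(C\log^3d,\ C\sqrt d)$-separable by a network of width at most $d$. Draw $n$ samples from it, where*
$$Cd\log d\ \le\ n\ \le\ \frac{d^2}{C\log d}.$$
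*With probability at least $1-1/d$, the following hold simultaneously for all widths $m\ge d$.*

*(a) For every $\beta>0$, every global minimizer of (1) has robust test error at least $1/10$.*

*(b) For every $0<\beta\le1/(C\log^3d)$, every network whose objective is within $\beta d^{-C}$ of the minimum has zero robust training error and robust test error at least $1/2$.*

The proof occupies Sections A.1–A.4. Since (a) holds for all $\beta$ and $m$ at once, tuning them on a validation set does not help. Maximizing the margin does not help either.

**Corollary 1.1.** *On the same event, for every $m\ge d$, each minimum-norm network of width $m$ with zero robust hinge loss on the sample has robust test error at least $1/2$.*

Intuitively, the weights of a network of small norm can hold about $d^2$ bits, although clean inputs can read only about $d$ of them with a margin. An adversary can read the rest. It writes into its perturbation a proof that a given bit equals one, and the hidden layer checks the proof.

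Most of our distribution consists of *query points*, one for each bit. A query point can be attacked precisely when its bit is one. The other $O(d)$ points force every minimizer to contain the checker and the memory. They also make a one slightly cheaper to store than a zero. The minimizer therefore stores zeros only at the query points in its sample, and it can be attacked at every other query point.

## 4 Sample Complexity of Adversarial Training

In Theorem 1, $BR=O(\sqrt d\log^3d)$. Exact training can thus fail with $\Omega\big((BR)^4/\log^{13}(BR)\big)$ samples. The next theorem, proved in Section A.6, shows that the exponent four is exact. Throughout this section, the distribution is $(B,R)$-separable and $m$ is at least the width of a separating network.

**Theorem 2.** *Let $0<\beta\le1/(4nB)$. With probability at least $1-\delta$, every global minimizer of (1) satisfies*
$$\operatorname{err}(f)=O\!\left(\frac{(BR)^4\log(2nBR)+\log(2/\delta)}{n}\right).$$

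The optimal exponent is attained by averaging global minimizers. Montasser (2026) showed that bagging repairs robust empirical risk minimization for VC classes. In our setting, the average is again a one-hidden-layer network.

> **Algorithm 1** (Averaged adversarial training; $n$ odd)
> 1. Draw $n$ independent uniform subsets of the sample, each of size $(n+1)/2$.
> 2. On each subset, solve (1) with $\beta=R/\sqrt n$. Break ties by a fixed rule that ignores the order of the examples.
> 3. Return the average of the $n$ networks.

**Theorem 3.** *The output of Algorithm 1 has norm at most $B$ and expected robust test error at most $11BR/\sqrt n$.*

The proof is in Section A.7. On the distribution of Theorem 1, with $n$ of order $d^2/\log d$, each network in the average has constant robust error with high probability. The average itself has expected robust error $\tilde O(d^{-1/2})$.

## 5 Conclusion

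Exact adversarial training of one-hidden-layer ReLU networks needs $\tilde\Theta((BR)^4)$ samples in the worst case, although $O((BR)^2)$ samples suffice for another learner. Robust overfitting can therefore be a property of the objective itself, which neither better optimization nor tuning of weight decay removes.

The result is a worst-case statement about a designed distribution and the bias-free model (1). It covers solutions of inverse-polynomial accuracy and does not describe gradient methods stopped earlier. Whether a comparable gap occurs on natural data, or with unpenalized biases, remains open.

## References

- P. Awasthi, N. Frank, M. Mohri. Adversarial learning guarantees for linear hypotheses and neural networks. ICML, 2020.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.
- Y. Bai, T. Gautam, Y. Gai, S. Sojoudi. Practical convex formulation of robust one-hidden-layer neural network training. arXiv:2105.12237, 2021.
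- T. Burla, R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. Preprint, 2026.
- G. Cohen, T. Yankovitz. Asymptotically-good RLCCs with $(\log n)^{2+o(1)}$ queries. CCC, 2024.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.
- S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
- D. Kuelbs, S. Lall, M. Pilanci. Adversarial training of two-layer polynomial and ReLU activation networks via convex optimization. arXiv:2405.14033, 2024.
- V. Kumar, G. Mon. Relaxed local correctability from local testing. STOC, 2024.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.
- O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
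- O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.
- *On optimality of adversarial training for shallow ReLU networks in regression.* arXiv:2612.32116, 2026.
- J. Peng, Y. Yang. On damage of interpolation to adversarial robustness in regression. arXiv:2601.16070, 2026.
- M. Pilanci, T. Ergen. Neural networks are convex regularizers. ICML, 2020.
- L. Rice, E. Wong, J. Z. Kolter. Overfitting in adversarially robust deep learning. ICML, 2020.
- L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, A. Madry. Adversarially robust generalization requires more data. NeurIPS, 2018.
- S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. COLT, 2009.
- J. Shawe-Taylor, P. Bartlett, R. Williamson, M. Anthony. Structural risk minimization over data-dependent hierarchies. IEEE Trans. Inf. Theory, 1998.
- M. Sipser, D. Spielman. Expander codes. IEEE Trans. Inf. Theory, 1996.
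- J. Xiao, Y. Fan, R. Sun, Z.-Q. Luo. Adversarial Rademacher complexity of deep neural networks. JMLR, 2026.
- J. Xiao, R. Sun, Q. Long, W. Su. Bridging the gap: Rademacher complexity in robust and standard generalization. COLT, 2024.
- D. Yin, K. Ramchandran, P. Bartlett. Rademacher complexity for adversarially robust generalization. ICML, 2019.
- T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.

## A Appendix

### A.1 A code whose bits can be checked

Let $k=2^T$ be large and put $\eta=2^{-15}T^{-2}$.

**Lemma 4.** *There is a linear code $\mathcal C\subseteq\{0,1\}^k$ and a set $K\subseteq[k]$ with $|K|\ge k/2$ such that $c\mapsto c|_K$ is a bijection from $\mathcal C$ to $\{0,1\}^K$. There are $O(kT)$ Boolean variables, including $z\in\{0,1\}^k$, $o$, and $\chi_{b,v}$ for $b\in K$, $v\in\{0,1\}$. There is a list of $\Theta(kT)$ constraints, with repetitions allowed, that has sublists $\Psi_0$ and $\Psi_b$ ($b\in K$) with the following properties.*

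1. *The variables split into four parts, and each constraint involves at most one variable from each part. The variable $o$ shares its part with no $z_j$.*
2. *$\Psi_0$ does not involve $o$. Values of $(z,\chi)$ extend to a solution of $\Psi_0$ if and only if $z\in\mathcal C$ and $\chi_{b,v}=\mathbf 1[z_b=v]$ for all $b,v$.*
3. *$\Psi_b$ does not involve $\chi$. For each $c\in\mathcal C$, it has a solution with $z=c$ and $o=c_b$.*
4. *If $c\in\mathcal C$ and $o\ne c_b$, then $\operatorname{dist}(z,c)$ plus the number of violated constraints of $\Psi_b$ exceeds $\eta k$.*

*Proof.* For each power of two $l\le k$, we first find a matrix $A_l$ over $\mathbb F_2$, with at most $l/(2T)$ rows and at most $8l$ ones, such that
$$|A_le|\ge|e|\quad\text{whenever }|e|\le3\eta l.\tag{2}$$
Here $|\cdot|$ is Hamming weight. If $3\eta l<1$, take no rows. Otherwise take $r=\lfloor l/(2T)\rfloor\ge l/(4T)$ rows, and let each column be the sum of eight independent uniform unit vectors.

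Consider the $8j$ draws in a set of $j$ columns. If fewer than $3j$ of them repeat an earlier row, then at least $2j$ rows are hit exactly once. Hence (2) fails with probability at most
$$\sum_{1\le j\le3\eta l}\binom lj2^{8j}\Big(\frac{8j}r\Big)^{3j}\le\sum_{j\ge1}\big(25\cdot2^{23}\eta^2T^3\big)^j<1.$$

Put $l_i=k/2^i$. Let $\mathcal C$ consist of the words whose restriction to every dyadic interval of length $l_i$ lies in $\ker A_{l_i}$, for all $i\in[T]$. There are at most $k/2$ equations, so a suitable $K$ exists.

We express each parity equation as a *chain*. A chain has new variables for the partial sums, one constraint for each addition, and a constraint that the last sum is zero. The list $\Psi_0$ consists of the chains for $z\in\mathcal C$ and the constraints $\chi_{b,v}=\mathbf 1[z_b=v]$.

Next introduce $z^i\in\{0,1\}^{l_i}$, with $z^0=z$ and $z^T=o$. For $i\in[T]$, the constraints of level $i$ are:

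- the coordinatewise equalities between $z^i$ and the left half of $z^{i-1}$;
- the same equalities for the right half;
- the chains for $A_{l_i}z^i=0$.

Each is repeated $2^i$ times, so each level has $\Theta(k)$ constraints. The list $\Psi_b$ contains all these chains and, at each level, the equalities for the half that leads to position $b$.

Use two parts for the even and odd levels below $T$, and two for the even and odd positions in chains. Put $o$ and $\chi$ in one of the latter parts. Since $A_1$ has no rows, property 1 holds. Properties 2 and 3 are immediate.

For property 4, suppose that the sum in question is at most $\eta k$. Then at most $\eta l_i$ distinct constraints of level $i$ in $\Psi_b$ fail. Let $E_i$ be the distance from $z^i$ to the restriction of $c$ to the dyadic interval of length $l_i$ that contains $b$. We have $E_0\le\eta l_0$. If $E_{i-1}\le\eta l_{i-1}$, the equalities give $E_i\le3\eta l_i$. By (2), at least $E_i$ chains then fail, so $E_i\le\eta l_i$. Thus $E_T<1$, which means $o=c_b$. ∎

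### A.2 Types, memories and scores

A *clause* is a conjunction of four literals, one from each part. We add a padding variable to each part and complete shorter conjunctions by requiring padding variables to equal one. An *assignment* $\omega$ sets all padding variables to one.

We use a set $\mathcal T$ of neuron *types*. Each type has a clause, and some types belong to one of three *banks*.

- Each constraint of Lemma 4 gives one type for each satisfying assignment of its variables.
- There are $k$ types with clause $o=0$.
- For $v\in\{0,1\}$, bank $v$ has a type with clause $\chi_{b,v}=1$ for each $b\in K$.
- Bank 2 has a type with clause $(z_j=v)\wedge(o=1)$ for each $j\in[k]$ and $v\in\{0,1\}$.
- Each of the bank types just listed has a *twin*, with the same bank and clause.

Let $D$ be the least power of two exceeding $|\mathcal T|$ and the size of each part. Then $|\mathcal T|$ and $D$ are both $\Theta(kT)$. Choose the largest $k$ with $12D+7\le d$, so that $D=\Theta(d)$ and $k=\Theta(d/\log d)$. Set
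$$\mu_0=\frac2{\eta k},\qquad M=|\mathcal T|\,\mu_0=\Theta(\log^3d).$$

A *memory* $h$ gives a number $h_\tau(a)\in[0,1]$ for each bank type $\tau$ and each *address* $a\in[D]$. For the non-twin types, we write these numbers as $h^v_b(a)$ and $h^2_{j,v}(a)$.

A *table* $w\in\{0,1\}^{[D]\times K}$ determines codewords $c^a\in\mathcal C$ by $c^a_b=w_{ab}$. The memory of $w$ is
$$h^0_b(a)=h^1_b(a)=w_{ab},\qquad h^2_{j,v}(a)=\mathbf 1[c^a_j=v],$$
and each twin stores the complementary bits.

Let $\operatorname{sat}_b(\omega)$ count the satisfied constraints of $\Psi_b$, and likewise for $\Psi_0$. Define the *query scores* and *link scores*
$$S_{a,b}(\omega)=\operatorname{sat}_b(\omega)+(1-o)(1-\eta)k+o\sum_jh^2_{j,z_j}(a)+\sum_{v\in\{0,1\}}\chi_{b,v}h^v_b(a),$$
$$S_a(\omega)=\operatorname{sat}_0(\omega)+\frac1{2k}\Big[\sum_{b\in K}\big(\chi_{b,1}h^1_b(a)+\chi_{b,0}(1-h^0_b(a))\big)+\frac ok\sum_j\big(1-h^2_{j,z_j}(a)\big)\Big].$$
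Their *thresholds* are $\vartheta=|\Psi_b|+(1-\eta)k$ and $\vartheta=|\Psi_0|+|K|/(2k)$, respectively. The *excess* of a score is $\operatorname{ex}(S)=\max_\omega S(\omega)-\vartheta$.

Every score has the form
$$S(\omega)=\sum_{\tau\in\mathcal O}\mathbf 1[\omega\text{ satisfies }\tau]\,\big(\gamma_\tau+\theta_{\operatorname{bank}(\tau)}h_\tau(a)\big)\tag{3}$$
for some $\mathcal O\subseteq\mathcal T$ and $\theta_0,\theta_1,\theta_2\in[-1,1]$. The $\theta$ term is absent for types without a bank. Each quantity in parentheses lies in $[0,1]$ for every memory.

**Lemma 5.** *For the memory of a table $w$, we have $\operatorname{ex}(S_a)\le0$, and $\operatorname{ex}(S_{a,b})\le0$ whenever $w_{ab}=0$. For an arbitrary memory and any $c\in\mathcal C$, put $E_a(c)=\sum_j(1-h^2_{j,c_j}(a))$. Then*
$$\operatorname{ex}(S_{a,b})\ge h^0_b(a)+h^1_b(a),\tag{4}$$
$$2k^2\operatorname{ex}(S_a)\ge E_a(c)-k\sum_{b\in K,\ v\in\{0,1\}}|h^v_b(a)-c_b|,\tag{5}$$
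$$\operatorname{ex}(S_{a,b})\ge\eta k-E_a(c)\quad\text{if }c_b=1.\tag{6}$$

*Proof.* Take the memory of $w$. If $\omega$ violates $\Psi_0$, then $S_a(\omega)\le|\Psi_0|-1+(2|K|+1)/(2k)\le\vartheta$. Otherwise $z\in\mathcal C$, and the bracket in $S_a$ is at most
$$|K|-\operatorname{dist}(z|_K,c^a|_K)+\operatorname{dist}(z,c^a)/k\le|K|.$$

Now let $w_{ab}=0$. If $o=0$, then $S_{a,b}(\omega)\le\vartheta$ directly. If $o=1$, then $S_{a,b}(\omega)=\operatorname{sat}_b(\omega)+k-\operatorname{dist}(z,c^a)<\vartheta$ by Lemma 4(4).

For (4), use a solution of $\Psi_b$ with $z=0$, $o=0$ and $\chi\equiv1$. For (5), use a solution of $\Psi_0$ with $z=c$ and $o=1$. For (6), use a solution of $\Psi_b$ with $z=c$ and $o=1$. ∎

### A.3 The distribution and the planted networks

Let $t=d^{-C_0}$, where the absolute constant $C_0$ is chosen last. We write $O^*(\cdot)$ to hide factors $d^{O(1)}$ that do not depend on $C_0$, $\beta$, $m$ or the sample.

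**Coordinates.** The space $\mathbb R^d$ has four blocks of $D$ *work coordinates*, one block for each part. An assignment $\omega$ is identified with a vector of signs on these coordinates, with true represented by $+1$.

All remaining coordinates are *control coordinates*. They include three coordinates $x_0,x_*,x_\sharp$, with unit vectors $e_0,e_*,e_\sharp$, and $4D+2$ further disjoint pairs.

Let $H$ be the symmetric $D\times D$ Sylvester–Hadamard matrix, whose first row is all ones. We define orthonormal vectors as follows.

- $q_0$ is the normalized all-ones vector on the paired coordinates.
- $q_1,\dots,q_{4D+2}$ are the vectors $(1,-1)/\sqrt2$ on the pairs.
- $q_{4D+3},\dots,q_{8D+2}$ are the rows of $H/\sqrt D$ in each of the four work blocks.

For $s\in\mathbb R^{8D+2}$ and an affine function $L(s)=a_0+\sum_ia_is_i$, put
$$u(s)=e_0+3q_0+D^{-1/2}\sum_{i\ge1}s_iq_i,\qquad x[L]=\frac{a_0}3q_0+\sqrt D\sum_{i\ge1}a_iq_i.$$
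Then $u(s)^\top x[L]=L(s)$. For every sign vector $s$, the norm of $u(s)$ is $\rho=\sqrt{18+2/D}$.

**Sign vectors of the types.** We read $s$ as two flags $s_1,s_2$, a tag block, three bank blocks and four work blocks, each block of length $D$. A type $\tau$ prescribes the following entries.

- The flag $s_1$ is $1$. The flag $s_2$ is $-1$ for twins and $1$ otherwise.
- The tag is a row $H_\tau$ of $H$ other than the first. Distinct types have distinct tags.
- A literal on variable $j$ of a part sets the corresponding work block to $\pm$ row $j$ of $H$, with the sign of the literal.
- Every bank block other than the type's own is identically $-1$.

Let $Q_\tau$ be the set of sign vectors with these entries. The sets $Q_\tau$ are disjoint. For $s\in Q_\tau$, the vector $u(s)$ has exactly one nonzero entry, equal to $\pm1$, in each work block. Thus $u(s)^\top\omega=4$ if $\omega$ satisfies $\tau$, and $u(s)^\top\omega\le2$ otherwise.

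For a table $w$, define a measure $\mu_w$ on sign vectors. It puts mass $\mu_0$ on one element of each $Q_\tau$. For a bank type, this is the element whose own bank block is $(2h_\tau(a)-1)_a$, where $h$ is the memory of $w$. It also puts mass $M/2$ on each of two *anchors*,
$$(-1,-1,1,\dots,1)\quad\text{and}\quad(-1,-1,-1,\dots,-1).$$
The weight vectors of the anchors also have one entry $\pm1$ in each work block. The total mass is $2M$.

Because of the twins, the marginals $M_{i,\pm}=\mu_w\{s_i=\pm1\}$ do not depend on $w$. They all lie in $[M/2,2M]$.

**Reference points.** Each atom of the distribution will be the center of a box that contains a *reference point*. Put
$$\beta_0=\frac1{1000M},\qquad\zeta=\frac{\beta_0}2,\qquad\bar e=\frac{q_0}3-e_0.$$
Note that $u(s)^\top\bar e=0$. There are four families of reference points.

1. *Certificate points.* The points $e_0/(2M)$, $q_0/(6M)$ and $p_{i,\pm}=x[\pm s_i/M_{i,\pm}]$ have label $+1$. The point $-4e_0$ has label $-1$.

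   One certificate point is displaced. Let $V(s)$ be the affine function that counts the entries $-1$ in banks 0 and 1, and put $\xi=x[V/M_{2,+}]$. The atom for $p_\circ=p_{2,+}$ uses $p_\circ-t\xi$ as its reference point.

2. *Presence points.* Let $\Delta_\tau(s)$ be the affine function that counts disagreements with the entries prescribed by $\tau$. Put
$$g_\tau=\frac{1-2\Delta_\tau}{40D},\qquad L_\tau=\frac{1-s_1}2+g_\tau,\qquad L'_\tau=-s_1-g_\tau.$$
On sign vectors we have $|g_\tau|\le1/2$, and hence
$$(L_\tau)_++(L'_\tau)_+=2\cdot\mathbf 1[s_1=-1]+\frac{\mathbf 1[s\in Q_\tau]}{40D}.\tag{7}$$
For $L\in\{L_\tau,L'_\tau\}$, the point $x[L]/\int L_+\,d\mu_w$ has label $+1$. The denominator is at least $M/2$ and does not depend on $w$.

3. *Link and query points.* For a score of the form (3), let
$$L_S(s)=-8+\sum_{\tau\in\mathcal O}(4+\gamma_\tau)\frac{H_\tau^\top s_{\rm tag}}D+\sum_{v=0}^2\theta_v\frac{1+s_{\text{bank }v,\,a}}2.$$
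The point $p_S=x[L_S]+4(1+\mu_0\vartheta)\bar e$ has label $-1$. For query scores, we also add $-100R_0e_\sharp$ to $p_S$.

4. *A close pair.* The point $p_+=x[10]+4(20M-1)\bar e+4000R_0e_\sharp$ has label $+1$. The point $p_-=p_+-\zeta e_*$ has label $-1$.

Here $R_0$ is $2\sqrt d$ plus the largest norm of a reference point without its $e_\sharp$ term. The rows $H_\tau$ are orthogonal, so the coefficient vector of $L_S$ has norm $O(1)$. It follows that $R_0=O(\sqrt d)$.

**Boxes.** For a positive reference point $p$, let $G(p)$ be the work part of
$$\int\mathbf 1[u(s)^\top p>0]\,u(s)\,d\mu_w(s).$$
This vector does not depend on $w$. Indeed, the set of active types and anchors depends on $w$ only when $p=p_{i,\pm}$ for an entry $i$ of a bank. In that case, exactly one member of each pair of twins in that bank is active, and the two members have the same work part.

Let $Y(p)$ be the product of $[0,2]$ over the control coordinates and $[0,2]\cdot\operatorname{sgn}G_j(p)$ over the work coordinates $j$, where $\operatorname{sgn}0=1$. The boxes are:

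- $p+Y(p)$ for every positive reference point $p$;
- $p_--Y(p_+)$ for $p_-$;
- $p+[-2,0]^{\rm control}\times[-1,1]^{\rm work}$ for every other negative reference point.

Each is an $\ell_\infty$ ball of radius one, and each lies in the Euclidean ball of radius $R=4001R_0=O(\sqrt d)$.

**Probabilities.**

| Atoms | Probability |
|---|---|
| the $D\lvert K\rvert$ query atoms | $3/5$, shared equally |
| $p_+$ | $1/5$ |
| $p_-$ | $1/10$ |
| $e_0/(2M)$, $q_0/(6M)$, $-4e_0$ | $1/60$ each |
| all others (at most $20D$) | $1/20$, shared equally |

**Planted networks.** Put $B_0=2M\rho+1/4$ and define $\bar\varphi\in(0,\pi/2)$ by $\tan\bar\varphi=2/(\zeta B_0)$. Since $\zeta B_0=\Theta(1)$, we have $\cos\bar\varphi=\Omega(1)$.

For a measure $\mu$ on sign vectors, let
$$\bar V(\mu)=\frac1{M_{2,+}}\int_{s_2=1}V\,d\mu.$$
Obtain $\hat s$ from $s$ by replacing $s_2=1$ with $1+t\bar V(\mu_w)$; if $s_2=-1$, let $\hat s=s$. For $\varphi\in[0,\bar\varphi]$, define
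$$f_{w,\varphi}(x)=\int\big(u(\hat s)^\top x+\rho\,x_*\tan\varphi\big)_+\,d\mu_w(s)-\tfrac14\big(-x_0-x_*\tan\varphi\big)_+.$$
This network has width $|\mathcal T|+3\le d$. Expanding the norm of each neuron gives
$$\|f_{w,\varphi}\|\le\frac{B_0}{\cos\varphi}+\frac{M_{2,+}\cos\varphi}{\rho D}\,t\bar V(\mu_w)+O^*(t^2).\tag{8}$$

**Lemma 6.** *The network $f_{w,\varphi}$ has zero robust hinge loss at every atom, except possibly the query atoms with $w_{ab}=1$ and the atom of $p_-$. Its loss at the latter is $2-\zeta B_0\tan\varphi$.*

*Proof.* The weights of $u(\hat s)$ on the paired coordinates are $3/\sqrt{8D+4}\pm\hat s_i/\sqrt{2D}>0$. Hence $f_{w,\varphi}$ is nondecreasing in every control coordinate. On each box, the worst case is therefore attained with the control coordinates of the reference point. Only the work coordinates remain, and the negative neuron does not depend on them.

Consider a positive reference point $p$. Bound the neurons counted in $G(p)$ below by their linear parts, and the other positive neurons by zero. This gives an affine lower bound on $f_{w,\varphi}$ with work gradient $G(p)$, which is minimized at $p$ by the choice of $Y(p)$.

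The value of this bound at $p$ is at least one by our normalizations. To check the effect of replacing $s$ by $\hat s$, note that at $p_\circ-t\xi$ it cancels the displacement exactly. At a presence point it can only increase the active terms. At the other points it leaves them unchanged.

At $-4e_0$, work perturbations add at most $4$ to each preactivation. All positive neurons therefore vanish, and the output is $-1$.

At $p_S$, the network is convex in the work coordinates, so its maximum is attained at a vertex $\omega$. For $s\in Q_\tau$ with $\tau\in\mathcal O$, we have
$$\big(u(s)^\top(p_S+\omega)\big)_+=\mathbf 1[\omega\text{ satisfies }\tau]\Big(\gamma_\tau+\theta_{\operatorname{bank}(\tau)}\frac{1+s_{\operatorname{bank}(\tau),a}}2\Big).\tag{9}$$
The same holds with $\hat s$, because $L_S$ does not involve $s_2$. The other types and the anchors have preactivation at most $4-8+3<0$. Setting the padding variables to one can only increase (9). The maximum over the box is thus $-1+\mu_0\operatorname{ex}(S)$, and Lemma 5 applies.

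At $p_-$, every positive neuron has preactivation $10-\zeta\rho\tan\varphi>8$, and it stays active under work perturbations. The network is affine in the work coordinates, with gradient $G(p_+)$. Its maximum over the box is therefore $f_{w,\varphi}(p_-)=1-\zeta B_0\tan\varphi$. ∎

### A.4 Proof of Theorem 1

By Lemma 6 and (8), the network $f_{0,\bar\varphi}$ has zero loss at every atom and norm $O(M)=O(\log^3d)$. This proves separability.

Let $\nu_i$ be the empirical frequency of atom $i$, and let $\ell_i(f)$ be the robust hinge loss there. For $n\ge Cd\log d$, Chernoff's bound shows that, with probability at least $1-1/d$, every non-query atom has frequency between $0.9$ and $1.1$ times its probability. Fix such a sample. In particular, the frequencies of the close pair satisfy $\nu_+\ge0.18$ and $0.09\le\nu_-\le0.11$.

Let $w_{ab}=1$ exactly when the query atom $(a,b)$ is absent from the sample. For large $C$ we have $n\le D|K|/6$, so the absent query atoms have total probability at least $1/2$.

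#### Case 1: $\beta\le\beta_0$

Let $f$ be any network whose objective is within $\beta t^2$ of the minimum. We show that it errs at every absent query atom.

**Step 1: a dual certificate.** Let $\varphi$ be the largest angle in $[0,\bar\varphi]$ with $\beta\sin\varphi/\zeta\le\nu_-$. Give the atoms the following weights $\lambda_i$, and give all other atoms weight zero.

| Point | $e_0/(2M)$ | $q_0/(6M)$ | $p_{i,\pm}$ | $-4e_0$ | $p_+$ and $p_-$ |
|---|---|---|---|---|---|
| Weight | $\frac{2M}\rho\cos\varphi$ | $\frac{18M}\rho\cos\varphi$ | $\frac{M_{i,\pm}}{\rho D}\cos\varphi$ | $\frac14\cos\varphi$ | $\frac{\sin\varphi}\zeta$ each |

Write $\lambda_\circ$ for the weight of $p_\circ$. We have $\beta\lambda_i\le\nu_i$ on the close pair and $\beta\lambda_i\le\nu_i/2$ elsewhere. Moreover,
$$\sum_i\lambda_i=B_0\cos\varphi+\frac{2\sin\varphi}\zeta.$$

By the choice of $\varphi$, either $f_{w,\varphi}$ has zero loss at $p_-$, or $\nu_-/\beta=\sin\varphi/\zeta$. Lemma 6 and (8) therefore give
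$$\frac{J(f)}\beta\le\frac{J(f_{w,\varphi})}\beta+t^2\le\sum_i\lambda_i+\lambda_\circ t\bar V(\mu_w)+O^*(t^2).\tag{10}$$
In particular, $\|f\|=O^*(1)$.

Let $\hat p_i$ be the reference point of atom $i$, and let $p_i$ be that point before displacement. Put $\Phi(u)=\sum_i\lambda_iy_i(u^\top p_i)_+$ and write $u=u'+u_*e_*$ with $u'\perp e_*$. Substituting the weights gives
$$\Phi(u)=\cos\varphi\,\big(\Phi_+(u')-\Phi_-(u'))+\frac{\sin\varphi}\zeta\big[(u^\top p_+)_+-(u^\top p_-)_+\big],$$
where
$$\Phi_+(u')=\frac1\rho\Big[(e_0^\top u')_++3(q_0^\top u')_++D^{-1/2}\sum_{i\ge1}|q_i^\top u'|\Big],\qquad\Phi_-(u')=(-e_0^\top u')_+.$$
By Cauchy–Schwarz, $0\le\Phi_\pm(u')\le\|u'\|$. The last term of $\Phi$ is at most $|u_*|\sin\varphi$ in absolute value. Since $\|u'\|\cos\varphi+|u_*|\sin\varphi\le\|u\|$, we obtain, for either sign $\varsigma$,
$$\|u\|-\varsigma\Phi(u)\ge\cos\varphi\,\big(\|u'\|-\Phi_\varsigma(u')\big)\ge0.\tag{11}$$

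Define
$$A_1=\sum_i(\nu_i/\beta-\lambda_i)\ell_i(f),\qquad A_2=\sum_i\lambda_i\big(\ell_i(f)-1+y_if(\hat p_i)\big),$$
$$A_3=\sum_j|\alpha_j|\big(\|u_j\|-\operatorname{sgn}(\alpha_j)\Phi(u_j)\big),\qquad\Lambda(f)=\frac{f(p_\circ)-f(p_\circ-t\xi)}t.$$
Every summand of $A_1$, $A_2$ and $A_3$ is nonnegative, and we have the identity
$$J(f)/\beta=\sum_i\lambda_i+A_1+A_2+A_3+\lambda_\circ t\Lambda(f).$$
Also $|\Lambda(f)|\le\|f\|\|\xi\|=O^*(1)$ and $1/\lambda_\circ=O^*(1)$. Comparison with (10) yields
$$A_1+A_2+A_3=O^*(t),\qquad\Lambda(f)\le\bar V(\mu_w)+O^*(t).\tag{12}$$

Every sampled atom has $\nu_i\ge d^{-2}$. The bounds on $A_1$ and $A_2$ thus imply
$$\ell_i(f)=O^*(t)\quad\text{at every sampled atom outside the close pair},\tag{13}$$
$$|y_if(p_i)-1|=O^*(t)\quad\text{at every certificate point}.\tag{14}$$

**Step 2: rounding the neurons.** Let $\mathcal E_+=\{u(s)/\rho:s\text{ a sign vector}\}$ and $\mathcal E_-=\{-e_0\}$.

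For a unit vector $u'$, we have $\Phi_\varsigma(u')=e^\top u'$, where $e$ either belongs to $\mathcal E_\varsigma$ or has norm at most $\sqrt{1-\rho^{-2}}\le39/40$. In both cases,
$$\min_{e\in\mathcal E_\varsigma}\|u'-e\|^2\le160\,\big(1-\Phi_\varsigma(u')\big).$$

Replace each $u_j$ by $\tilde u_j=\|u_j'\|e$, where $e\in\mathcal E_{\operatorname{sgn}\alpha_j}$ is nearest to the direction of $u_j'$. By (11), (12) and Cauchy–Schwarz,
$$\sum_j|\alpha_j|\,\|u'_j-\tilde u_j\|=O^*(\sqrt t).\tag{15}$$
The rounded network has the form
$$\tilde f(x)=\int(u(s)^\top x)_+\,d\mu(s)-\bar\alpha\,(-x_0)_+,$$
where $\mu$ is a nonnegative measure on sign vectors and $\bar\alpha\ge0$.

From now on, $\approx$, $\lesssim$ and $\gtrsim$ denote relations that hold up to an additive error $O^*(\sqrt t)$. By (15), $f(x)\approx\tilde f(x)$ whenever $x_*=0$ and $\|x\|=O^*(1)$.

We also need $\Lambda(f)\approx\Lambda(\tilde f)$, which requires care because $\Lambda$ divides by $t$. Let
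$$\psi(u)=\frac{(u^\top p_\circ)_+-(u^\top p_\circ-t\,u^\top\xi)_+}t,$$
so that $|\psi(u)|\le|u^\top\xi|$ and $\psi(u)=\psi(u')$. By (15) and homogeneity, it suffices to show that $|\psi(u')-\psi(e)|=O^*(\|u'-e\|)$ for unit $u'$ and $e\in\mathcal E_\pm$.

For $e=-e_0$, this follows from $e^\top\xi=0$. For $e\in\mathcal E_+$, we have $|e^\top p_\circ|=1/(\rho M_{2,+})$. For small $t$, the function $\psi$ therefore equals either $u^\top\xi$ or $0$ throughout the ball of radius $1/(2\rho\sqrt D)$ about $e$. Outside that ball, use $|\psi|\le\|\xi\|$. This proves the claim.

Finally, $\Lambda(\tilde f)=\bar V(\mu)$, so (12) gives
$$\bar V(\mu)\lesssim\bar V(\mu_w).\tag{16}$$

**Step 3: all types are present.** By (14), $\bar\alpha\approx1/4$ and $\mu\{s_i=\pm1\}\approx M_{i,\pm}$.

At the presence points, (13) gives $\int L_+\,d\mu\gtrsim\int L_+\,d\mu_w$ for $L\in\{L_\tau,L_\tau'\}$. Adding the two inequalities and using (7), we get $\mu(Q_\tau)\gtrsim\mu_0$.

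The disjoint sets $Q_\tau$ lie in $\{s_1=1\}$, whose mass is $\approx|\mathcal T|\mu_0$. Hence $\mu(Q_\tau)\approx\mu_0$ for every $\tau$. Likewise, the non-twin types account for all but $O^*(\sqrt t)$ of the mass of $\{s_2=1\}$.

Define a memory $h$ by letting $h_\tau(a)$ be the fraction of $\mu(Q_\tau)$ on which entry $a$ of the type's own bank is $+1$. By (9), and because the remaining positive neurons contribute nonnegatively,
$$\max_{\text{box of }p_S}f\ \gtrsim\ -1+\mu_0\operatorname{ex}(S)\tag{17}$$
for every score $S$ evaluated with this memory. Together with (13), this shows that $\operatorname{ex}(S)\lesssim0$ for every link atom and every sampled query atom.

**Step 4: the memory records the sample.** If $w_{ab}=0$, the atom $(a,b)$ was sampled, so (4) gives $h^0_b(a)\approx h^1_b(a)\approx0$. By Step 3, inequality (16) says that
$$\sum_{a,b}\big(h^0_b(a)+h^1_b(a)\big)\gtrsim2\sum_{a,b}w_{ab}.$$
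All entries of $h$ are at most one. It follows that $h^0_b(a)\approx h^1_b(a)\approx w_{ab}$ for all $a,b$.

Now (5), with $c=c^a$, gives $E_a(c^a)\approx0$. If $w_{ab}=1$, then (6) and (17) show that the maximum of $f$ over the box of $(a,b)$ is
$$\gtrsim-1+\mu_0\eta k=1.$$
Choose $C_0$ so large that the accumulated error is below $1/2$. Query atoms have label $-1$, so $f$ errs at every absent query atom. Thus $\operatorname{err}(f)\ge1/2$.

If $\beta\le\beta_0/100$, then $\beta\lambda_i\le\nu_i/2$ holds on the close pair as well. In that case (13) covers every sampled atom, and the robust training error is zero. This proves (b), and it proves (a) for $\beta\le\beta_0$.

#### Case 2: $\beta_0<\beta\le200R_0$

Let $f$ be a global minimizer. Comparison with the zero network gives $\|f\|\le1/\beta_0$, so $f(p_+)-f(p_-)\le\zeta\|f\|\le1/2$.

Suppose that $f(p_-)<0$. Then the loss at the atom of $p_+$ is at least $1/2$. Add the neuron $(x_\sharp)_+/(16000R_0)$. This lowers that loss by at least $1/4$ and raises the loss at the atom of $p_-$ by at most $1/4$. It raises no other loss, since it is nonnegative and vanishes on all other negative boxes. Hence $J$ falls by at least
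$$\frac{\nu_+-\nu_-}4-\frac\beta{16000R_0}\ge\frac1{200}.$$

To restore the width, delete the original neuron of smallest norm. This costs at most $R\|f\|/m=O(d^{-1/2}\log^3d)$, which is below $1/200$ for large $d$. We have contradicted optimality. Therefore $f(p_-)\ge0$ and $\operatorname{err}(f)\ge1/10$.

#### Case 3: $\beta>200R_0$

Let $u$ be the unit direction of a nonzero neuron of a global minimizer. Deleting this neuron cannot lower $J$, so $u^\top x\ge\beta$ at some point $x$ of some box.

Points in boxes outside the close pair have norm at most $101R_0$. Hence $x$ belongs to a box of the close pair, and $4000R_0u_\sharp+R_0>200R_0$. This gives $u_\sharp>1/25$.

On every query box we then have $u^\top x\le R_0-100R_0/25<0$. The minimizer vanishes on all query boxes, so $\operatorname{err}(f)\ge3/5$. ∎

### A.5 Proof of Corollary 1.1

Let $B^\star>0$ be the minimum norm, and choose $\beta\le1/(nB^\star)$ in the range of Theorem 1(b). Let $f$ be any network of width $m$, and let $l$ be its largest training loss.

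If $l\ge1$, then $J(f)\ge1/n\ge\beta B^\star$. If $l<1$, then $f/(1-l)$ has zero training loss, so
$$J(f)\ge l/n+\beta(1-l)B^\star\ge\beta B^\star.$$
Thus every minimum-norm network with zero training loss minimizes $J$. After rescaling its neurons it minimizes (1), and Theorem 1(b) applies. ∎

### A.6 Proof of Theorem 2

We use the classical Maurey–Barron sampling argument.

**Lemma 7.** *If $f_1,\dots,f_N$ are i.i.d. random networks of norm at most $B$, then*
$$\mathbb E\sup_{\|x\|\le R}\Big|\frac1N\sum_jf_j(x)-\mathbb Ef_1(x)\Big|\le\frac{4BR}{\sqrt N}.$$
*In particular, every network of norm at most $B$ is within $4BR/\sqrt N$, on this ball, of a network $\frac BN\sum_{j\le N}\varsigma_j(u_j^\top x)_+$ with $\varsigma_j=\pm1$ and $\|u_j\|\le1$.*

*Proof.* Symmetrization introduces independent random signs $\sigma_j$ at the cost of a factor two. Each $f_j$ is the mean of a random neuron $\pm B(u_j^\top x)_+$ with $\|u_j\|\le1$, and Jensen's inequality lets us replace it by that neuron. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) removes the ReLU at the cost of another factor two. What remains is $(BR/N)\,\mathbb E\|\sum_j\sigma_ju_j\|\le BR/\sqrt N$. For the last statement, take the $f_j$ to be single random neurons. ∎

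We also use two standard results.

- On $2n$ points of norm at most $R$, the linear functions of norm at most one have a sup-norm cover at scale $R/\sqrt N$ of log-size $O(N\log(2nN))$ (Zhang, 2002, Theorem 4).
- Suppose a function class has a sup-norm cover of size $\mathcal N$ at scale $1/4$ on every $2n$ points. With probability at least $1-\delta$, every member that is at least $3/4$ on $n$ samples is nonpositive on a fresh sample with probability $O(\log(2\mathcal N/\delta)/n)$ (the double-sample bound of Shawe-Taylor et al., 1998).

A minimizer satisfies $J(f)\le\beta B$. Hence $\|f\|\le B$, and its robust margin $\min_{\|\delta'\|_\infty\le\epsilon}yf(x+\delta')$ is at least $3/4$ on every training example. It remains to cover the robust margins on $2n$ points.

Take $N=\lceil(120BR)^2\rceil$ and approximate $f$ as in Lemma 7. Let $U$ be the matrix with rows $u_j^\top$, and let $Z=U[-\epsilon,\epsilon]^d\subseteq\mathbb R^N$. The robust margin of the approximation is
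$$\min_{z\in Z}\ \frac{yB}N\sum_j\varsigma_j(u_j^\top x+z_j)_+.$$

The support function of $Z$ is $v\mapsto\epsilon\sum_i|U_{\cdot i}^\top v|$. It is itself a network on $\mathbb R^N$, of norm at most
$$2\epsilon\sqrt d\,\|U\|_F\le2R\sqrt N.$$
Here $\epsilon\sqrt d\le R$ because the boxes lie in the ball of radius $R$.

Apply Lemma 7 to this support function with $N$ neurons, and round each neuron to a $1/\sqrt N$-net of the unit ball. This approximates it within $10R$ on the unit ball by one of $\exp(O(N^2\log N))$ functions.

Group the networks $f$ according to this approximant, the signs $\varsigma_j$, and the element of the linear cover assigned to each $u_j$. There are $\exp(O(N^2\log(2nN)))$ groups. Within a group, the sets $Z$ are at Hausdorff distance at most $20R$. The robust margins therefore differ by at most
$$(8+2+20)\,BR/\sqrt N\le1/4,$$
where the three terms come from sampling the neurons, covering the inner products and covering $Z$. The double-sample bound completes the proof. ∎

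### A.7 Proof of Theorem 3

Write $n+1=2r$, and let $f_I$ be the minimizer on a subset $I$ of size $r$. Comparison with the separating network shows that $\|f_I\|\le B$ and that its average robust loss on $I$ is at most $\beta B$. In particular, the output of Algorithm 1 has norm at most $B$.

First consider the average $\bar f$ over all subsets of size $r$. Draw $n+1$ examples, and let $\bar f_{-i}$ be this average computed without example $i$. Let $\tilde x_i$ be a worst-case perturbation of $x_i$ for $\bar f_{-i}$, and put $\tilde\ell_i(f)=(1-y_if(\tilde x_i))_+$.

By exchangeability and convexity, the expected robust hinge loss of $\bar f$ is
$$\mathbb E\,\frac1{2r}\sum_i\tilde\ell_i(\bar f_{-i})\le\mathbb E\,\mathbb E_I\,\frac1r\sum_{i\notin I}\tilde\ell_i(f_I),$$
where $I$ is a uniform $r$-subset of $[2r]$.

The points $\tilde x_i$ do not depend on $I$, and $\frac1r\sum_{i\in I}\tilde\ell_i(f_I)\le\beta B$. Generate $I$ by pairing the indices at random and choosing one index from each pair. The contraction principle gives
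$$\mathbb E_I\sup_{\|f\|\le B}\frac1r\Big(\sum_{i\notin I}\tilde\ell_i(f)-\sum_{i\in I}\tilde\ell_i(f)\Big)\le\frac{4BR}{\sqrt r}.$$

By Lemma 7, replacing $\bar f$ by an average over $n$ random subsets adds at most $4BR/\sqrt n$. The total is at most
$$(1+4\sqrt2+4)\,BR/\sqrt n\le11BR/\sqrt n.$$
The robust hinge loss bounds the robust error, which completes the proof. ∎
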